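# Optimal Gap-Dependent Regret for Policy Optimization with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Policy Optimization (PO), a trajectory collected with one policy carries information about the others. Metelli et al. (2021) named this *mediator feedback*. For $K$ policies with gaps at least $\Delta$ and exponentiated 2-Rényi divergences at most $v$, they proved the horizon-free regret bound $O(Kv\Delta^{-1}\log(v/\Delta^2))$. We show that, when the optimal policy is unique and $v\ge4$, the optimal rate is $\Theta\big(\Delta^{-1}\log\binom{K+v}{K}\big)$. If only the Kullback–Leibler divergences are bounded, by $D\ge1$, the regret is still constant, and its optimal rate for small gaps is $\Theta(KD/\Delta)$. Both rates follow from one bound for a randomized algorithm, which is also tight in the horizon and in the capacity of the policy set. We also give a parameter-free deterministic algorithm that allows several optimal policies and replaces $v\log(v/\Delta^2)$ by $1+\log v$ for each policy. Neither algorithm computes a divergence.

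## 1 Introduction

Policy Optimization searches a class of policies for the one with the largest expected return. When the search is run online, each policy can be treated as an arm of a bandit, and the regret after $n$ rounds grows like $\log n$. This view ignores the trajectory, which importance sampling can turn into evidence about policies that were not executed (Papini et al. 2019).

Metelli et al. (2021) proved that this evidence can make the regret constant. Let $\Delta(\theta)$ be the gap of policy $\theta$, and $v(\theta)$ its largest exponentiated 2-Rényi divergence from another policy. The regret of their algorithm OPTIMIST is at most of order

$$
\sum_{\theta:\Delta(\theta)>0}\frac{v(\theta)}{\Delta(\theta)}\log\frac{e\,v(\theta)}{\Delta(\theta)^2}\ \ \text{if all } v(\theta)<\infty,\qquad \sum_{\theta:\Delta(\theta)>0}\frac{\log n}{\Delta(\theta)}\ \ \text{always}. \tag{1}
$$

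Their randomized algorithm RANDOMIST has similar guarantees. They left three questions open:

- What is the right order of the constant? Their lower bound is $1/(32\Delta)$.
- Is a finite Kullback–Leibler (KL) divergence enough for constant regret?
- What happens when only some divergences are finite?

Later work improved the logarithmic bound through a capacity of the policy set (Eldowa et al. 2024). For finitely many outcomes with known distributions, Drazkowski et al. (2026) showed that coverage by the optimal policy suffices for constant regret. To our knowledge, the optimal order of the constant has remained unknown.

We address the three questions with two algorithms and matching lower bounds. The deterministic algorithm lowers each numerator in (1) to $\log(e+\min\{v(\theta),n\Delta(\theta)^2\})$. It also has constant regret whenever the KL divergences to the optimal policies are finite. The randomized algorithm attains the minimax rate

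$$
\frac{\kappa}{\Delta}\log\frac{eK\min\{v,n\Delta^2\}}{\kappa^2},
$$

where $\kappa$ bounds the capacity. It also attains the minimax rate $KD/\Delta$ under a KL constraint.

Section 2 fixes the notation, and Section 3 states the problem and the lower bounds. Section 4 presents the estimators. Sections 5 and 6 give the deterministic and the randomized algorithm. Sections 7–9 contain examples, related works and a discussion. All proofs are in the appendices.

## 2 Preliminaries

**Mathematical Background.** We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and $A\asymp B$ if also $B\lesssim A$. Let $\log_+x=\max\{0,\log x\}$ and $\mathbb D=\{1,2,4,\dots\}$. Distributions are identified with their densities with respect to a common measure, with $0/0=0$ and $x/0=\infty$ for $x>0$.

Let $d_2(p\|p')=\int p^2/p'$, so that $\mathrm{KL}\le\log d_2$. For $u\ge1$, define the *truncated divergence*

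$$
\mathrm{KL}^{[u]}(p\|p')=\int p\,\log\big(1+\min\{p/p',u\}\big).
$$

It is at most $\log(1+u)$, and at most $\mathrm{KL}(p\|p')+\log2$ (Lemma 2). By dominated convergence, $\mathrm{KL}^{[u]}(p\|p')/\log u$ tends to the *singular mass* $\int_{\{p'=0\}}p$ as $u\to\infty$.

**Markov Decision Processes and Policy Optimization.** There are $K\ge2$ known policies $\pi_\theta$, $\theta\in\Theta$, acting in an unknown Markov decision process (MDP) with arbitrary state and action spaces. Policy $\theta$ generates a trajectory $\tau\sim p_\theta$ with return $\mathcal R(\tau)\in[0,1]$. Random rewards can be included in $\tau$.

We work with the loss $\ell=1-\mathcal R$ and set $L(\theta)=\int\ell\,p_\theta$ and $\Delta(\theta)=L(\theta)-\min L$. The set of optimal policies is $\Theta^*$, and $\Delta_{\min}$ is the smallest positive gap.

## 3 Online Policy Optimization and Mediator Feedback

At round $t$ the agent executes $\theta_t$ and observes $\tau_t\sim p_{\theta_t}$ and $\ell(\tau_t)$. Its regret is $R(n)=\sum_{t\le n}\Delta(\theta_t)$. We write $T_t(\theta)$ for the number of executions of $\theta$ before round $t$.

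The transition probabilities are common to all policies. The agent can therefore compute the vector $(p_\theta(\tau))_{\theta\in\Theta}$ up to a common factor, and our algorithms use only these ratios.

Let $v(\theta)=\max_{\theta'}d_2(p_\theta\|p_{\theta'})$ and $v=\max_\theta v(\theta)$. For nonnegative weights $q$, let $p_q=\sum_\theta q_\theta p_\theta$. The *capacity* is

$$
C=\sup_{q}\sum_{\theta:q_\theta>0}q_\theta\int\frac{p_\theta^2}{p_q}.
$$

It is one plus the $\chi^2$-capacity of Eldowa et al. (2024), and $1\le C\le\min\{K,v\}$.

When the optimal policy $\theta^*$ is unique, let $v_*=\max_\theta d_2(p_\theta\|p_{\theta^*})\le v$. We introduce the *residual capacity*

$$
C(u)=\sup\Big\{\sum_{\theta:q_\theta>0}q_\theta\int\frac{p_\theta^2}{p_q+u\,p_{\theta^*}}\ :\ q\ge0,\ q_{\theta^*}=0,\ \sum_\theta q_\theta\le1\Big\}.
$$

This nonincreasing function measures what remains to be explored when each exploratory trajectory comes with $u$ trajectories of $\theta^*$.

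### 3.1 Regret Lower Bounds for Finite Policy Space

Consider the instances with at most $K$ policies, a unique optimal policy and $\Delta_{\min}\ge\Delta$. Among them:

- $\mathcal P(K,\kappa,V,\Delta)$ contains those with $C\le\kappa$ and $v\le V$.
- $\mathcal P_{\rm KL}(K,D,\Delta)$ contains those whose pairwise KL divergences are at most $D$.

Let $R_n^*(\mathcal P)$ be the minimax expected regret over a class $\mathcal P$. The algorithm may know $n$ and the class.

**Theorem 1.** *Let $4\le V\le\infty$, $2\le\kappa\le\min\{K,V\}$, $\Delta\le1/16$ and $n\Delta^2\ge\kappa\log(eK/\kappa)$. Then*

$$
R_n^*\big(\mathcal P(K,\kappa,V,\Delta)\big)\gtrsim\frac\kappa\Delta\log\frac{eK\min\{V,n\Delta^2\}}{\kappa^2}.
$$

For fixed $V$, this grows only logarithmically in $K$. Under a KL constraint the growth is linear.

**Theorem 2.** *(a) Let $D\ge1$ and $\Delta\le1/(32\log(eK))$. For all large enough $n$, $R_n^*(\mathcal P_{\rm KL}(K,D,\Delta))\gtrsim KD/\Delta$.*

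*(b) Let $16\Delta\le\delta\le1$. Every algorithm has $\mathbb ER(n)\gtrsim\frac{K\delta}{\Delta}\log\big(1+\frac{n\Delta^2}{K\delta}\big)$ on some instance with $K$ policies, pairwise singular masses $\delta$, and positive gaps in $[2\Delta,4\Delta]$.*

## 4 Exploiting Mediator Feedback with Smoothed Importance Sampling

Importance weights can be heavy-tailed. OPTIMIST truncates them at a level computed from $d_2$. We instead use logarithmic smoothing (Catoni 2012; Sakhi et al. 2024). For trajectories $\tau_s$, weight functions $\omega_s\ge0$ and $m>0$, let

$$
\widehat L_m=\frac1m\sum_s\log\big(1+m\,\omega_s(\tau_s)\,\ell(\tau_s)\big).
$$

**Lemma 1.** *Let $s$ range over a fixed finite set of steps. Suppose that $\vartheta_s$ and $\omega_s$ are determined by the past, and that $\tau_s\sim p_{\vartheta_s}$ given the past.*

*(i) If $\sum_s\omega_sp_{\vartheta_s}\le p_\theta$ always, then $\Pr(\widehat L_m\ge L(\theta)+x)\le e^{-mx}$.*

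*(ii) If $\sum_s\omega_sp_{\vartheta_s}=p_\theta$ and $\sum_s\int\omega_s^2p_{\vartheta_s}\le\sigma^2$ always, then $\Pr(\widehat L_m\le L(\theta)-x)\le e^{-mx+m^2\sigma^2}$.*

Part (i) needs no moment assumption, so optimism requires no knowledge of divergences.

At round $t$ we use three kinds of estimators $e$ of $L(\theta)$, each with a prior weight $\gamma_t(e)$. In the table, $a,b\in\mathbb D$ and $\theta'\ne\theta$.

| Kind | Trajectories | $\omega_s$ | $\gamma_t(e)$ |
|---|---|---|---|
| own | the first $a$ of $\theta$ | $1/a$ | $a/t$ |
| pair | the first $a$ of $\theta$ and the first $b$ of $\theta'$ | $p_\theta/(ap_\theta+bp_{\theta'})$ | $ab/(Kt^2)$ |
| pooled | all $t-1$ | $p_\theta/((t-1)p_{\theta_s})$ where $p_{\theta_s}>0$, else $0$ | $1$ |

The pair weights are the balance heuristic of Veach and Guibas (1995). An estimator is *available* once its trajectories have been collected. We write $\widehat L_{e,m}(\theta)$ for its value.

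## 5 Deterministic Algorithm

**Algorithm 1.** Execute any policy at $t=1$. At each $t\ge2$, execute a minimizer of

$$
B_t(\theta)=\max_{e\text{ available},\ m\in\mathbb D,\ m\le t}\Big\{\widehat L_{e,m}(\theta)-\frac{\beta_t(e,m)}m\Big\},\qquad \beta_t(e,m)=\log\frac1{\gamma_t(e)}+2\log_+\frac t{m^2}.
$$

The algorithm has no parameters. Its exploration level depends on ratios such as $t/a$, an idea that goes back to Lai (1987).

**Theorem 3.** *Let $\mathcal D_n(\theta)=\max_{\theta'\in\Theta^*}\mathrm{KL}^{[n]}(p_\theta\|p_{\theta'})$. On every instance and for every $n$, Algorithm 1 satisfies both*

$$
\text{(a)}\quad\mathbb ER(n)\lesssim\sum_{\theta:\Delta(\theta)>0}\frac{\log\big(e+\min\{v(\theta),n\Delta(\theta)^2\}\big)}{\Delta(\theta)},
\qquad
\text{(b)}\quad\mathbb ER(n)\lesssim\sum_{\theta:\Delta(\theta)>0}\frac{\log K+\mathcal D_n(\theta)}{\Delta(\theta)}.
$$

Part (a) implies both bounds in (1), term by term. It reduces the dependence on $v(\theta)$ from superlinear to logarithmic and removes the factor $\log(1/\Delta(\theta))$.

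Part (b) gives constant regret whenever the KL divergences to the optimal policies are finite. All other divergences may be infinite. In general, (b) shows that the coefficient of $\log n$ is $\lesssim\sum_\theta\delta(\theta)/\Delta(\theta)$, where $\delta(\theta)$ is the largest singular mass of $p_\theta$ relative to an optimal policy. By Theorem 2(b), this coefficient has the right order in the worst case.

## 6 Randomized Algorithm

Theorem 3 charges each policy separately. To share exploration among policies, we sample from mixtures. If $\bar p_t$ is the trajectory distribution at round $t$ given the past, define

$$
\hat\ell_t(\theta)=\ell(\tau_t)\,p_\theta(\tau_t)/\bar p_t(\tau_t).
$$

This estimate is unbiased, because every policy will have positive probability.

The algorithm takes an input $\kappa\in[C,K]$. The choice $\kappa=K$ is always valid. It keeps scores $S_t(\theta)>0$ and converts them to probabilities through the Bose–Einstein function:

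$$
q_t(\theta)=f(S_t(\theta)),\qquad f(s)=\frac1{\kappa(e^s-1)}.
$$

This acts like exponential weights on probabilities below $1/\kappa$, and like a logarithmic barrier on larger ones.

**Algorithm 2.** Let $s_0=\log(1+2K/\kappa)$. For $\epsilon=1,\frac12,\frac14,\dots$, run a *phase* with

$$
\lambda=\frac{\epsilon}{2000\kappa},\qquad t_0=\Big\lceil\frac{25s_0}{\epsilon\lambda}\Big\rceil.
$$

A phase consists of two routines. Each uses fresh data and counts rounds from $t=1$.

*Search.* Set $S_1(\theta)=\log(1+K/\kappa)$ for all $\theta$, so that $q_1$ is uniform. For $t=1,\dots,t_0$, execute $\theta_t\sim q_t$ and set

$$
S_{t+1}(\theta)=S_t(\theta)+\log\big(1+\lambda\hat\ell_t(\theta)\big)+\nu_t,
$$

where $\nu_t\in\mathbb R$ makes $q_{t+1}$ a probability vector. The *candidate* $\hat\theta$ is the policy executed in a uniformly chosen one of these rounds.

*Challenge.* Set $S_1(\theta)=s_0$ for $\theta\ne\hat\theta$. Define

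$$
Q_t=\sum_{\theta\ne\hat\theta}q_t(\theta),\qquad u_t=1+\tfrac12\epsilon\lambda\max\{0,t-t_0\},\qquad\lambda_t=\lambda/u_t.
$$

For $t=1,2,\dots$:

1. Execute each $\theta\ne\hat\theta$ with probability $q_t(\theta)$, and $\hat\theta$ with probability $1-Q_t$.
2. For $\theta\ne\hat\theta$, set
$$S_{t+1}(\theta)=S_t(\theta)+\log\big(1+\lambda_t(\hat\ell_t(\theta)-\hat\ell_t(\hat\theta)-\epsilon)\big)+\nu_t,$$
where $\nu_t\ge0$ is the smallest number that gives $Q_{t+1}\le1/2$.
3. Let $G_t=\ell(\tau_t)-\hat\ell_t(\hat\theta)$. End the phase if
$$\text{(I)}\ \ \sum_{s\le t}\nu_s>24s_0\qquad\text{or}\qquad\text{(II)}\ \ \sum_{s\le t}(G_s-3\epsilon Q_s)<-3/\epsilon.$$

Rule (I) removes a suboptimal candidate. Rule (II) ends a phase in which the challengers are not worse than the candidate by a margin of order $\epsilon$. As the candidate takes a growing share of the rounds, the variance of the updates falls with the residual capacity.

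**Theorem 4.** *Suppose the optimal policy is unique and $\kappa\in[C,K]$. For every $n$, Algorithm 2 satisfies*

$$
\mathbb ER(n)\lesssim\frac1{\Delta_{\min}}\Big[\kappa\log\frac{eK}\kappa+\int_1^{1+n\Delta_{\min}^2/\kappa}C(u)\,\frac{du}u\Big].\tag{2}
$$

*In particular,*

$$
\text{(a)}\quad\mathbb ER(n)\lesssim\frac\kappa{\Delta_{\min}}\Big[\log\frac{eK}\kappa+\log_+\frac{\min\{v_*,n\Delta_{\min}^2\}}\kappa\Big],
\qquad
\text{(b)}\quad\mathbb ER(n)\lesssim\sum_{\theta\ne\theta^*}\frac{1+\mathrm{KL}(p_\theta\|p_{\theta^*})}{\Delta_{\min}}.
$$

Together with Section 3.1, this determines the minimax regret.

**Corollary 5.** *Under the conditions of Theorem 1 and Theorem 2(a), respectively,*

$$
R_n^*\big(\mathcal P(K,\kappa,V,\Delta)\big)\asymp\frac\kappa\Delta\log\frac{eK\min\{V,n\Delta^2\}}{\kappa^2},\qquad R_n^*\big(\mathcal P_{\rm KL}(K,D,\Delta)\big)\asymp\frac{KD}\Delta.
$$

The capacity constraint is vacuous for $\kappa=\min\{K,V\}$. For integer $V$ and $n\Delta^2\ge\max\{K,V\}$, the first rate then becomes

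$$
\frac{\min\{K,V\}}\Delta\log\frac{e\max\{K,V\}}{\min\{K,V\}}\asymp\frac1\Delta\log\binom{K+V}K.
$$

On the same class, (1) gives $KV\Delta^{-1}\log(V/\Delta^2)$.

## 7 Illustrative Examples

**Unequal Variances.** If $\sigma_1^2\ge2\sigma_2^2$, then $d_2(\mathcal N(\mu_1,\sigma_1^2)\|\mathcal N(\mu_2,\sigma_2^2))=\infty$, and (1) gives only logarithmic regret. The KL divergence is finite. Theorem 3(b) therefore gives constant regret for every finite set of nondegenerate Gaussian policies in a one-step problem.

**Long Trajectories.** Consider $H$ steps of Gaussian policies with common variance $\sigma^2$, whose means differ by at most $b$ in every state. Then $v$ can equal $\exp(Hb^2/\sigma^2)$, so the constant bound in (1) is exponential in $H$. Theorem 3(a) gives $\sum_\theta(1+Hb^2/\sigma^2)/\Delta(\theta)$, which is linear in $H$.

## 8 Related Works

**Mediator Feedback and Expert Advice.** Eldowa et al. (2024) prove regret $O((C-1)\log n\,\log(Kn)/\Delta_{\min})$ for known outcome distributions. For $C\ge2$, Theorem 4(a) with $\kappa=C$ removes a factor $\log n$, and it stops growing once $n\Delta_{\min}^2\ge v_*$. With $Z$ outcomes, Ito et al. (2024) obtain $O(Z\log K\log n/\Delta_{\min})$, and $C\le Z$. Sharma et al. (2021) prove constant regret under a stronger pairwise divergence condition than $v<\infty$.

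Factors of the form $\log(K/\kappa)$ are known for worst-case regret with expert advice (Kale 2014; Cesa-Bianchi et al. 2024). Our second lower-bound family adapts the grouped-experts idea of Chen et al. (2024).

**Causal Bandits.** Nair et al. (2021) obtain constant regret under common support. Liu et al. (2024) obtain $O(d\log(Kn)/\Delta_{\min})$, where $d\ge C$ is the rank of the outcome distributions.

Drazkowski et al. (2026) prove constant regret for finitely many outcomes with known distributions, when the unique optimal action covers all outcomes. Their condition implies finite KL divergences to that action. Theorem 3(b) extends the conclusion to general spaces, unknown distributions and several optimal policies, and Corollary 5 gives the optimal order of the constant. Their logarithmic bound also uses gaps between outcomes and is not comparable with ours. They, Eldowa et al. and Ito et al. also treat adversarial losses, which we do not.

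**Side Observations and Techniques.** Degenne et al. (2018) show that free observations arriving with probability $\rho$ give constant regret that is logarithmic in $1/\rho$. This is the closest precedent for our $\log v$. Our first lower-bound family resembles their model and uses the two-point argument of Bubeck et al. (2013).

Restarting around a candidate follows Dann et al. (2023). The update $\log(1+\lambda x)$ is that of Prod (Cesa-Bianchi et al. 2007).

## 9 Discussion and Conclusions

We have determined the gap-dependent minimax regret under mediator feedback, up to universal constants, under Rényi, capacity and KL constraints. Finite KL divergence is enough for constant regret, even when the importance weights have infinite variance.

The numerical constants are large, and we have not optimized them. Algorithm 2 needs a unique optimal policy, and its best rate needs a bound on the capacity. We do not know whether the term $\log K$ in Theorem 3(b) can be removed. Sharp rates for nearly identical policies ($v\to1$) and for compact policy spaces are not covered.

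## Index of the Appendix

Appendix A proves the key lemmas. Appendix B proves the theorems, section by section. Throughout, $\mathbb E_t$ denotes expectation given the past before round $t$.

## A Key Lemmas

**Proof of Lemma 1.** Let $X_s=m\,\omega_s(\tau_s)\ell(\tau_s)\ge0$. We have $\mathbb E_s[1+X_s]\le\exp(\mathbb E_sX_s)$. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$, we also have

$$
\mathbb E_s\big[(1+X_s)^{-1}\big]\le\exp\big(-\mathbb E_sX_s+\mathbb E_sX_s^2\big).
$$

In (i), $\sum_s\mathbb E_sX_s\le mL(\theta)$. In (ii), equality holds and $\sum_s\mathbb E_sX_s^2\le m^2\sigma^2$. The associated product supermartingales give $\mathbb Ee^{m(\widehat L_m-L(\theta))}\le1$ and $\mathbb Ee^{m(L(\theta)-\widehat L_m)}\le e^{m^2\sigma^2}$, respectively. Apply Markov's inequality. ∎

**Lemma 2.** *Let $h(u)=\int p^2/(p+up')$. For $u\ge1$,*

$$
h(u)\log u\le\int_1^uh(s)\frac{ds}s\le\mathrm{KL}^{[u]}(p\|p')\le\mathrm{KL}(p\|p')+\log2.
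$$

*Proof.* The first inequality holds because $h$ is nonincreasing. For the second, let $w=p/p'$, so that $h(s)=\int p\,\frac{w}{w+s}$. Then

$$
\int_1^u\frac{w\,ds}{s(w+s)}=\log\frac{u(1+w)}{u+w}\le\min\{\log u,\log(1+w)\},
$$

with the value $\log u$ when $w=\infty$. For the third, assume the KL divergence is finite. Then $\int p\log(1+w)=\mathrm{KL}(p\|p')+\int p\log(1+p'/p)$, and the last integral is at most $\log2$ by Jensen's inequality. ∎

**Lemma 3.** *We have $C\le\min\{K,v,\int\max_\theta p_\theta\}$ and*

$$
C(u)\le\min\Big\{C,\ \frac{v_*}u,\ \sum_{\theta\ne\theta^*}\int\frac{p_\theta^2}{p_\theta+up_{\theta^*}}\Big\}.
$$

*Proof.* The bounds on $C$ are due to Eldowa et al. (2024). The expression defining $C$ is invariant under scaling of $q$, so take $\sum q_\theta=1$. The three bounds follow from $q_\theta p_\theta\le p_q$, from the convexity of $1/x$, and from $\sum_\theta q_\theta p_\theta^2\le p_q\max_\theta p_\theta$.

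For the first two bounds on $C(u)$, drop one term of the denominator. For the third, use $p_q\ge q_\theta p_\theta$ and $q_\theta\le1$. ∎

**Lemma 4.** *Let $F(s)=-\kappa^{-1}\log(1-e^{-s})$ for $s>0$. Then $0\le F\le f$. Let $q=f(s)$ and $(1+\kappa q)y\ge-1/2$. Then $\tilde s=s+\log(1+y)$ is positive, and for every $s'=\tilde s+\nu>0$,*

$$
F(s')+\nu f(s')\le F(s)-qy+2q(1+\kappa q)y^2.
$$

*Proof.* The first claim follows from $F=\kappa^{-1}\log(1+\kappa f)$. Since $e^s/(e^s-1)=1+\kappa q$,

$$
e^s(1+y)-1=(e^s-1)\big(1+(1+\kappa q)y\big)>0,
$$

so $\tilde s>0$. The same identity and $\log x\le x-1$ give

$$
F(\tilde s)-F(s)=\frac1\kappa\log\frac{1+y}{1+(1+\kappa q)y}\le\frac{-qy}{1+(1+\kappa q)y}=-qy+\frac{q(1+\kappa q)y^2}{1+(1+\kappa q)y}.
$$

The last denominator is at least $1/2$. Finally, $F$ is convex with $F'=-f$, so $F(\tilde s)\ge F(s')+\nu f(s')$. ∎

## B Proofs and Derivations

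### B.1 Proofs of Section 3

We use two families of MDPs. Within each family, only the final transition varies.

**First family.** Let $k\ge2$, $0\le\rho\le1/2$ and $16\Delta\le\delta\le1$. There is one initial state, and the actions are $0,\dots,k$. Action $j$ leads to a Bernoulli($\mu_j$) state, which is the return. Policy $i\in[k]$ takes

- action $0$ with probability $1-\delta$,
- action $i$ with probability $\delta(1-\rho)$,
- a uniform action in $[k]$ with probability $\delta\rho$.

All likelihood ratios are at most $k/\rho$, and they equal one on action $0$. Hence $C\le k$, $v\le k/\rho$, and the pairwise KL divergences are at most $\delta\log(k/\rho)$.

Let $\eta=2\Delta/\delta\le1/8$. In instance $1$, $\mu_1=\frac12+\eta$ and all other means are $\frac12$. Instance $i\ge2$ differs from it only in $\mu_i=\frac12+2\eta$. In instance $i$, policy $i$ is uniquely optimal and all other gaps are at least $\delta(1-\rho)\eta\ge\Delta$.

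We claim that the worst expected regret $r$ of any algorithm on these instances satisfies

$$
r\gtrsim\frac{k\delta}\Delta\log\Big(1+\min\Big\{\frac1\rho,\frac{n\Delta^2}{k\delta}\Big\}\Big).\tag{3}
$$

Consider only the first $n'=\min\{n,\lfloor k\delta/(\rho\Delta^2)\rfloor\}$ rounds. Put $x=r\Delta/(k\delta)$ and $y=n'\Delta^2/(k\delta)$. Then $\rho y\le1$, and $y$ is at least half the minimum in (3).

In instance $1$, some policy $i\ge2$ is executed at most $2r/(k\Delta)$ times in expectation. Action $i$ is thus taken at most $\delta(2r/(k\Delta)+n'\rho/k)$ times in expectation. Each time contributes $-\frac12\log(1-16\eta^2)\le11\eta^2$ to the KL divergence between the histories under instances $1$ and $i$. That divergence is therefore at most $88x+44$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to the event that policy $1$ is executed at most $n'/2$ times. This gives $2r\ge\frac14n'\Delta\,e^{-88x-44}$, and so

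$$
e^{89x}-1\ge xe^{88x}\ge e^{-44}y/8.
$$

Hence $x\gtrsim\log(1+y)$, which proves (3).

**Second family.** Let $k\ge1$, $m\ge256$ and $\eta=4\Delta\le1/4$. The initial state $x$ is uniform on $\{\pm1\}^m$. An action is a pair $(g,a)\in[k]\times\{\pm1\}$, and we call $g$ its *group*. Policy $(g,j)\in[k]\times[m]$ takes action $(g,x_j)$ with probability $1/2$, and a uniform action otherwise.

Every action has probability between $\frac1{4k}$ and $\frac12+\frac1{4k}$. Hence $v\le2k+1$ and, by Lemma 3, $C\le k+\frac12$.

The final state is $\xi\in\{\pm1\}$, and the return is $(1+\xi)/2$. In instance $(g,j)$, the conditional mean of $\xi$ is $\eta ax_j$ if the action has group $g$, and zero otherwise. Policy $(g,j)$ is then optimal, and all other gaps equal $\Delta$. Let $P_{g,j}$ be the law of the interaction in this instance, and $P_0$ its law when $\xi$ always has mean zero.

Fix $t\le k\log m/(8\eta^2)$ and let $N=\lfloor\log m/(2\eta^2)\rfloor$. Define

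$$
W_{g,j}=\prod_s(1+\eta\,\xi_sa_sx_{s,j}).
$$

The product runs over the first $N$ rounds $s<t$ whose action has group $g$, or over all such rounds if there are fewer. Under $P_0$, the group is independent of $x_s$ given the past, and $\xi_s$ is an independent uniform sign. Therefore

$$
\mathbb E_0W_{g,j}=1,\qquad\mathbb E_0[W_{g,j}W_{g,j'}]=1\ \ (j\ne j'),\qquad\mathbb E_0W_{g,j}^2\le(1+\eta^2)^N\le\sqrt m.
$$

In particular, $\overline W_g=m^{-1}\sum_jW_{g,j}$ has variance at most $m^{-1/2}$.

Let $E_g$ be the event that group $g$ occurs at most $N$ times before round $t$. On $E_g$, $W_{g,j}$ is the likelihood ratio of $P_{g,j}$ to $P_0$ up to the choice of $\theta_t$. Thus

$$
\frac1m\sum_jP_{g,j}\big(\theta_t\ne(g,j)\big)\ge\mathbb E_0[\overline W_g\mathbf 1_{E_g}]-\frac1m\sum_j\mathbb E_0\big[W_{g,j}\mathbf 1\{\theta_t=(g,j)\}\big]\ge P_0(E_g)-2m^{-1/4},
$$

where the last step applies Cauchy–Schwarz to each of the two terms.

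At most $t/(N+1)\le k/4$ of the events $E_g$ fail. Averaging over $g$, round $t$ is therefore suboptimal with probability at least $\frac34-\frac12=\frac14$. Summing over $t$, some instance has

$$
\mathbb ER(n)\ge\frac\Delta4\min\Big\{n,\Big\lfloor\frac{k\log m}{128\Delta^2}\Big\rfloor\Big\}.\tag{4}
$$

**Proof of Theorem 1.** Take the first family with $k=\max\{2,\lfloor\kappa/2\rfloor\}$, $\delta=1$ and $\rho=k/V\le1/2$. It lies in the class. Since $\min\{V,n\Delta^2\}\ge\kappa$, (3) gives

$$
R_n^*\gtrsim\frac\kappa\Delta\log\frac{e\min\{V,n\Delta^2\}}\kappa.\tag{5}
$$

It remains to show $R_n^*\gtrsim\kappa\Delta^{-1}\log(eK/\kappa)$. Take $k=\max\{1,\lfloor\kappa/3\rfloor\}\in[\kappa/6,\kappa]$ and $m=\lfloor K/k\rfloor$. If $m<256$, then $K/\kappa<256$ and (5) suffices. Otherwise the second family lies in the class, because $k+\frac12\le\kappa$ and $2k+1\le V$. Since $\log m\gtrsim\log(eK/\kappa)$, the claim follows from (4) and the assumption on $n$. ∎

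**Proof of Theorem 2.** Use the first family with $k=K$.

For (a), set $\rho=\min\{1/K,e^{-D}\}$ and $\delta=D/(2\log(1/\rho))$. Then $16\Delta\le1/(2\log(eK))\le\delta\le1/2$ and $\delta\log(K/\rho)\le D$. For large $n$, (3) gives $r\gtrsim K\delta\Delta^{-1}\log(1/\rho)=KD/(2\Delta)$.

For (b), set $\rho=0$ in (3). ∎

### B.2 Proofs of Section 5

**Proof of Theorem 3.** Draw in advance an i.i.d. sequence of trajectories for each policy, and reveal it in order. Own and pair estimators are then defined even when they are not available, and Lemma 1 applies to them with fixed $a,b$. For pooled estimators, it applies along the rounds.

Fix a suboptimal $\theta$ and an optimal $\theta^*$, and write $\Delta=\Delta(\theta)$.

*Step 1: optimism.* The weights $\gamma_t(e)$ of all estimators with $a,b\le t$ sum to at most $2+4+1=7$. By Lemma 1(i) and a union bound,

$$
\sum_{t\ge2}\Pr\big(B_t(\theta^*)>L(\theta^*)+\tfrac\Delta2\big)\le7\sum_{m\in\mathbb D}e^{-m\Delta/2}\sum_{t\ge1}\min\Big\{1,\frac{m^4}{t^2}\Big\}\le14\sum_{m\in\mathbb D}m^2e^{-m\Delta/2}\lesssim\Delta^{-2}.
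$$

Call round $t\le n$ *critical* if $\theta_t=\theta$, $T_t(\theta)\ge1$ and $B_t(\theta)\le L(\theta)-\Delta/2$. Apart from the first one, every noncritical execution of $\theta$ implies the event just bounded. It remains to count the critical rounds.

At a critical round, let $a\in\mathbb D$ satisfy $a\le T_t(\theta)<2a$. Each value of $a$ accounts for at most $a$ critical rounds. Write

$$
x=a\Delta^2,\qquad y=t\Delta^2,\qquad z=m\Delta.
$$

We use the following observation three times. Suppose that an available estimator $e$ satisfies Lemma 1(ii) with variance bound $\sigma^2$, and that some $m\in\mathbb D$ with $m\le t$ satisfies

$$
\beta_t(e,m)\le z/4,\qquad m\sigma^2\le\Delta/8.\tag{6}
$$

Then the critical round implies $\widehat L_{e,m}(\theta)\le L(\theta)-\Delta/4$. For fixed $(e,m)$, this event has probability at most $e^{-z/8}$.

*Step 2: own estimators.* Suppose $x\ge\max\{16,192\log y\}$. Use the own estimator of size $a$, which has $\sigma^2=1/a$. Choose $m$ with $x/16<z\le x/8$. Then $\beta_t\le3\log y\le z/4$ and $m\le a\Delta/8$, so (6) holds.

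The resulting event depends only on $a$. The expected number of these rounds is therefore at most

$$
\sum_{a\in\mathbb D}a\,e^{-a\Delta^2/128}\lesssim\Delta^{-2}.
$$

Call the other critical rounds *remaining*. For any $Y\ge e$, possibly random, a remaining round with $y\le Y$ has $T_t(\theta)<384\Delta^{-2}\log Y$. Hence

$$
\#\{\text{remaining rounds with }y\le Y\}\le384\,\Delta^{-2}\log Y.\tag{7}
$$

*Step 3: pooled estimators and part (a).* Suppose $v(\theta)<\infty$ and $y\ge1024\,v(\theta)^2$. The pooled estimator has $\sigma^2=v(\theta)/(t-1)\le2v(\theta)/t$. Choose $m\in[\sqrt t,2\sqrt t)$. Then $\beta_t=0$ and $m\sigma^2\le4v(\theta)\Delta/\sqrt y\le\Delta/8$, so (6) holds. The expected number of these rounds is at most $\sum_te^{-\Delta\sqrt t/8}\le128\Delta^{-2}$.

Apply (7) with $Y=e+\min\{n\Delta^2,1024\,v(\theta)^2\}$. Multiplying the counts by $\Delta$ and summing over $\theta$ proves (a).

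*Step 4: pair estimators.* Let $M$ be the total number of suboptimal executions in $n$ rounds. Apply (7) with

$$
Y=4\cdot10^8K^2+2(M+1)\Delta^2.
$$

The number of critical rounds with $x<1+1024\,\mathcal D_n(\theta)$ is $\lesssim(1+\mathcal D_n(\theta))/\Delta^2$. So consider a remaining round with $y>Y$ and $x\ge1+1024\,\mathcal D_n(\theta)$.

Since $t>2(M+1)$, some $\theta'\in\Theta^*$ has $T_t(\theta')\ge t/(2K)$. Choose $b\in\mathbb D$ with $t/(4K)<b\le t/(2K)$, and put $w=b\Delta^2$. Then

$$
w>10^8K,\qquad y<4Kw\le w^2,\qquad x<192\log y\le384\log w\le\sqrt w.
$$

Thus $b/a=w/x\ge\sqrt w$, and $\sqrt w\le n$. Apply Lemma 2 to $p_\theta$ and $p_{\theta'}$. The pair estimator $(\theta',a,b)$ has

$$
\sigma^2=\frac{h(b/a)}a\le\frac{h(\sqrt w)}a\le\frac{2\mathcal D_n(\theta)}{a\log w}.
$$

Choose $m$ with $32\log w\le z<64\log w$, which implies $m\le\sqrt b\le t$. Then

$$
\beta_t=\log\frac{Ky^2}{xw}+2\log_+\frac y{z^2}\le4\log y\le\frac z4,\qquad m\sigma^2\le\frac{128\,\mathcal D_n(\theta)\,\Delta}x\le\frac\Delta8.
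$$

So (6) holds. The resulting event depends only on $(\theta',a,b)$ and has probability at most $w^{-4}$. Sum over the deterministic set of triples with $\theta'\in\Theta^*$, $b\le n$, $w>10^8K$ and $1+1024\,\mathcal D_n(\theta)\le x\le\sqrt w$. The expected number of these rounds is at most

$$
\sum_{b\in\mathbb D:\ w>10^8K}K\cdot\frac{2\sqrt w}{\Delta^2}\cdot w^{-4}\lesssim\Delta^{-2}.
$$

*Step 5: part (b).* Let $r=\mathbb ER(n)$, so that $\mathbb EM\le r/\Delta_{\min}$. Steps 1, 2 and 4 and Jensen's inequality give, for a universal $c\ge1$,

$$
r\le c\sum_{\theta:\Delta(\theta)>0}\frac{\log K+\mathcal D_n(\theta)+\log\big(1+r\Delta(\theta)^2/\Delta_{\min}\big)}{\Delta(\theta)}.
$$

Use $\log(1+ss')\le\log(1+s)+\log(1+s')$ and $\log(1+s)\le\log(2cK)+s/(2cK)$. The last logarithm is then at most

$$
2\log(2cK)+\frac{r\Delta(\theta)+\Delta(\theta)/\Delta_{\min}}{2cK}.
$$

The fraction contributes at most $r/2+1/(2\Delta_{\min})$ in total. Rearranging proves (b). ∎

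### B.3 Proofs of Section 6

**Proof of Theorem 4.** Let $\mathcal I(x)=\int_1^{1+x}C(u)\,du/u$. We first analyze one phase. Note that

$$
1<s_0\asymp\log(eK/\kappa),\qquad t_0\le\frac{26s_0}{\epsilon\lambda},\qquad\frac1\lambda\le\epsilon t_0\lesssim\frac{\kappa s_0}\epsilon.
$$

In either routine, sums over $\theta$ range over the policies that have a score. Let

$$
\Psi_t=\sum_\theta F(S_t(\theta)),\qquad z_t=\sum_\theta q_t(\theta)\int\frac{p_\theta^2}{\bar p_t}.
$$

Since $\bar p_t\ge p_{q_t}$, we have $z_t\le C\le\kappa$ and $q_t(\theta)\int p_\theta^2/\bar p_t\le1$. Hence

$$
\mathbb E_t\sum_\theta q_t(\theta)\big(1+\kappa q_t(\theta)\big)\hat\ell_t(\theta)^2\le z_t+\kappa\sum_\theta q_t(\theta).\tag{8}
$$

*Step 1: Search.* Sum Lemma 4, with $y=\lambda\hat\ell_t(\theta)$, over $\theta$ and $t\le t_0$. Since $\Psi_1\le1$,

$$
\lambda\sum_{t,\theta}q_t(\theta)\hat\ell_t(\theta)\le1-\sum_t\nu_t+2\lambda^2\sum_{t,\theta}q_t(\theta)\big(1+\kappa q_t(\theta)\big)\hat\ell_t(\theta)^2.
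$$

The final score of $\theta^*$ is positive, so $-\sum_t\nu_t\le s_0+\lambda\sum_t\hat\ell_t(\theta^*)$. By (8), the expected regret of Search is at most

$$
\frac{1+s_0}\lambda+4\kappa\lambda t_0\le\epsilon t_0.
$$

In particular, $\mathbb E\Delta(\hat\theta)\le\epsilon$.

*Step 2: one round of Challenge.* Condition on $\hat\theta$. Let $\zeta\le\infty$ be the round at which the phase ends. For the analysis, continue the updates past $\zeta$.

Since $Q_t\le1/2$, we have $0\le\hat\ell_t(\hat\theta)\le2$. Thus $g_t(\theta)=\hat\ell_t(\theta)-\hat\ell_t(\hat\theta)-\epsilon$ satisfies $g_t(\theta)\ge-3$ and $g_t(\theta)^2\le\hat\ell_t(\theta)^2+9$. Lemma 4 applies with $y=\lambda_tg_t(\theta)$, so the updates are well defined.

We have $\sum_\theta q_t(\theta)g_t(\theta)=G_t-\epsilon Q_t$ and $\nu_tQ_{t+1}=\nu_t/2$. Lemma 4 therefore gives

$$
\Psi_{t+1}+\frac{\nu_t}2\le\Psi_t-\lambda_t(G_t-\epsilon Q_t)+2\lambda_t^2Z_t,\qquad0\le\Psi_t\le Q_t,\tag{9}
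$$

where $Z_t=\sum_\theta q_t(\theta)(1+\kappa q_t(\theta))g_t(\theta)^2$. By (8),

$$
\mathbb E_tZ_t\le z_t+15\kappa Q_t\le9\kappa.\tag{10}
$$

Also $G_t=\ell(\tau_t)\big(1-p_{\hat\theta}(\tau_t)/\bar p_t(\tau_t)\big)$, which gives

$$
|G_t|\le1,\qquad\mathbb E_tG_t=\mathbb E_t\Delta(\theta_t)-\Delta(\hat\theta),\qquad\mathbb E_tG_t^2\le\frac1{1-Q_t}-1\le2Q_t.\tag{11}
$$

*Step 3: a suboptimal candidate is removed quickly.* Suppose $\hat\theta\ne\theta^*$. The positive process $W_t=\prod_{s\le t}(1+\lambda_sg_s(\theta^*))$ satisfies $\mathbb EW_t\le\exp(-\epsilon\sum_{s\le t}\lambda_s)$. On $\{\zeta>t\}$, rule (I) has not fired, so

$$
0<S_{t+1}(\theta^*)\le25s_0+\log W_t.
$$

Let $A=2/(\epsilon\lambda)$, so that $\epsilon\lambda_{t_0+i}=2/(A+i)$. Markov's inequality and $\epsilon\lambda t_0\ge25s_0$ give, for $j\ge0$,

$$
\Pr(\zeta>t_0+j)\le\exp\Big(-\sum_{i=1}^j\frac2{A+i}\Big)\le\Big(\frac{A+1}{A+1+j}\Big)^2.
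$$

Hence $\mathbb E\zeta\le t_0+A+2\le2t_0$.

*Step 4: the regret of Challenge.* For any candidate, let $T=\min\{\zeta,n\}$ and

$$
\Gamma=\mathbb E\sum_{t\le T}G_t,\qquad N=\mathbb E\sum_{t\le T}Q_t,\qquad\Lambda=\mathbb E\sum_{t\le T}\lambda_tz_t.
$$

By (11), the expected regret of these rounds is $\Gamma+\Delta(\hat\theta)\,\mathbb ET$.

Divide (9) by $\lambda_t$, drop $\nu_t\ge0$, and sum by parts. Since $0\le1/\lambda_t-1/\lambda_{t-1}\le\epsilon/2$,

$$
\sum_{t\le T}(G_t-\epsilon Q_t)\le\frac1{2\lambda}+\frac\epsilon2\sum_{t\le T}Q_t+2\sum_{t\le T}\lambda_tZ_t.
$$

Take expectations, using (10) and $30\kappa\lambda\le\epsilon/2$. This gives

$$
\Gamma\le2\epsilon N+\frac1{2\lambda}+2\Lambda.
$$

Rule (II) has not fired before round $T$, and its last increment is at least $-3$. Hence $\Gamma-3\epsilon N\ge-6/\epsilon\ge-1/(2\lambda)$. Combining the two inequalities,

$$
\epsilon N\le\frac1\lambda+2\Lambda,\qquad\Gamma\le\frac3\lambda+6\Lambda.\tag{12}
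$$

If $\hat\theta\ne\theta^*$, Step 3 gives $\Lambda\le2\kappa\lambda t_0\le\epsilon t_0$. The regret is then at most $9\epsilon t_0+2t_0\Delta(\hat\theta)$.

If $\hat\theta=\theta^*$, we claim that

$$
z_t\le C(u_t)+2\kappa u_tQ_t.
$$

When $2u_tQ_t>1$, this follows from $z_t\le\kappa$. Otherwise, the weights $2u_tq_t$ are admissible in the definition of $C(u_t)$. Since $2u_t\bar p_t\ge p_{2u_tq_t}+u_tp_{\theta^*}$, we get $z_t\le C(u_t)$.

Let $\Sigma=\sum_{t\le n}\lambda_tC(u_t)$. We have $2\kappa u_t\lambda_t=2\kappa\lambda\le\epsilon/4$, so the claim and (12) give

$$
\Lambda\le\Sigma+\frac{\epsilon N}4\le\Sigma+\frac1{4\lambda}+\frac\Lambda2.
$$

For $t>t_0$ we have $\lambda_t=\frac2\epsilon(u_t-u_{t-1})/u_t$. The function $C(u)/u$ is nonincreasing, and $u_n\le1+n\epsilon^2/\kappa$. Hence

$$
\Sigma\le\kappa\lambda t_0+\frac2\epsilon\,\mathcal I(n\epsilon^2/\kappa).
$$

Now average over the candidate, using $\mathbb E\Delta(\hat\theta)\le\epsilon$, and add Step 1. The expected regret of Search and of the first $n$ rounds of Challenge is

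$$
\lesssim\frac{\kappa s_0+\mathcal I(n\epsilon^2/\kappa)}\epsilon.\tag{13}
$$

*Step 5: an accurate phase is likely to last forever.* Let $\epsilon\le\Delta_{\min}/12$. By Step 1 and Markov's inequality, $\Pr(\hat\theta\ne\theta^*)\le1/12$. Suppose $\hat\theta=\theta^*$, so that $\mathbb E_tG_t\ge12\epsilon Q_t$.

We have $\sum_t\lambda_t^2\le\lambda^2(t_0+A)\le28s_0/(2000\kappa)$. Summing (9) and using (10),

$$
\mathbb E\sum_{t\ge1}\nu_t\le1+36\kappa\sum_t\lambda_t^2\le2s_0.
$$

So rule (I) ever fires with probability at most $1/12$.

By (11) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_te^{-\epsilon G_t}\le1-10\epsilon^2Q_t\le e^{-3\epsilon^2Q_t}.
$$

Thus $\exp\big(-\epsilon\sum_{s\le t}(G_s-3\epsilon Q_s)\big)$ is a nonnegative supermartingale. By Ville's maximal inequality, rule (II) ever fires with probability at most $e^{-3}<1/12$. Altogether, the phase ends with probability at most $1/4$.

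*Step 6: summing over phases.* Let $\epsilon_k=2^{-k}$, and let $k_0$ be the first index with $\epsilon_{k_0}\le\Delta_{\min}/12$. Phases use fresh data. Hence phase $k$ is reached with probability at most $\min\{1,4^{k_0-k}\}$, and (13) holds conditionally on reaching it.

Since $C(u)\le\kappa$,

$$
\mathcal I(n\epsilon_k^2/\kappa)\le\mathcal I(n\Delta_{\min}^2/\kappa)+2\kappa\log_+(\epsilon_k/\Delta_{\min}).
$$

The weights $2^k\min\{1,4^{k_0-k}\}=2^{k_0-|k-k_0|}$ decay geometrically on both sides of $k_0$, and $2^{k_0}<24/\Delta_{\min}$. Summing (13) proves (2).

For (a), Lemma 3 gives $C(u)\le\min\{\kappa,v_*/u\}$. Hence $\mathcal I(x)\le\kappa\min\{\log(1+x),\,1+\log_+(v_*/\kappa)\}$.

For (b), Lemmas 2 and 3 give $\mathcal I(x)\le\sum_{\theta\ne\theta^*}(\mathrm{KL}(p_\theta\|p_{\theta^*})+\log2)$. Moreover, $\kappa\log(eK/\kappa)\le K\le2(K-1)$. ∎

**Proof of Corollary 5.** The lower bounds are Theorem 1 and Theorem 2(a).

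For the first upper bound, consider an instance with $K'\le K$ policies and run Algorithm 2 with input $\min\{\kappa,K'\}$. In Theorem 4(a), this input can be replaced by $\kappa$, because $s\mapsto s\log(ex/s)$ increases on $(0,x]$. The gap $\Delta_{\min}$ can be replaced by $\Delta$ at the cost of a constant factor, because $2\log s\le s$ for $s=\Delta_{\min}/\Delta\ge1$.

For the second upper bound, use input $K'$ and Theorem 4(b). ∎
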